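\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\srank}{\mathrm{srank}}

\begin{document}

\title{The Asymptotically Optimal Constant in Submatrix Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

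\begin{abstract}
Cai, Xu and Xu proved by the method of interlacing polynomials that every real $d\times d$ contraction has a $k\times k$ submatrix of spectral norm at most $(2+o(1))\sqrt{k/d}$ as $d/k\to\infty$. We determine how far this bound can be improved. As $d/k\to\infty$, uniformly in $k$, the worst case is $(1+o(1))\Lambda_k/\sqrt d$, where
\[
\Lambda_k=\max_{0<p<1}\ \min_{\bG\in\{0,1\}^{k\times k}}\frac{\|\bG-p\bJ\|_2}{\sqrt{p(1-p)}}
\]
and $\bJ$ is the all-ones matrix. For example, $\Lambda_2=\sqrt{12/5}$. For every fixed $k\ge2$, this constant is strictly smaller than the one given by the largest root of the expected characteristic polynomial. On the other hand, $\Lambda_k=(2-o(1))\sqrt k$, so the factor $2$ is optimal once $k\to\infty$, however slowly. For matrices with entries of bounded kurtosis and stable rank proportional to $d$, we find a transition: the bound of Cai, Xu and Xu can be asymptotically halved when $1\ll k\ll\log d/\log\log d$, and it is asymptotically attained when $\log d\ll k\ll d$.
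\end{abstract}

{\small\textbf{Mathematics Subject Classification:} 15A60, 05C50, 05D10}

\section{Introduction}

A large matrix of bounded norm always has submatrices of much smaller norm. Quantitative forms of this fact are used in Banach space theory and in matrix approximation, and many of the best estimates come from interlacing polynomials. That method compares the best submatrix with the largest root of an averaged polynomial. It does not say whether the comparison loses anything. In this paper we answer that question for the problem in which rows and columns are chosen independently, when the submatrix is small relative to the matrix.

\subsection{Submatrix Selection}

Let $[d]:=\{1,\ldots,d\}$, and let $\bA_{S,R}$ be the submatrix of $\bA$ with row set $S$ and column set $R$. We consider the worst case of the submatrix selection problem \cite[Problem 1.3]{CXX}.

\begin{problem}[Worst-Case Submatrix Selection]\label{pr}
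For positive integers $k\le d$, determine
\[
M_k(d):=\max_{\bA\in\R^{d\times d},\ \|\bA\|_2\le1}\ \ \min_{S,R\subset[d],\ |S|=|R|=k}\|\bA_{S,R}\|_2 .
\]
\end{problem}

Cai, Xu and Xu \cite[Theorem 1.4]{CXX} proved the following. If $\|\bA\|_2\le1$, $\beta=\|\bA\|_{\rm F}^2/d$ and $k<d/(1+\beta)$, then some $k\times k$ submatrix satisfies
\begin{equation}\label{cxx}
\|\bA_{S,R}\|_2\le(1-\beta)\frac kd+2\sqrt{\Big(1-\frac kd\Big)\frac kd\,\beta}.
\end{equation}
When $\beta d/k\to\infty$, the right-hand side is $(2+o(1))\sqrt k\cdot\sqrt{\beta/d}$. Here $\sqrt{\beta/d}$ is the root mean square of the entries of $\bA$. In the other direction, every $k\times k$ submatrix of a normalized Hadamard matrix has norm at least $\sqrt{k/d}$. Thus the best coefficient of $\sqrt{\beta/d}$ lies between $\sqrt k$ and $2\sqrt k$.

\subsection{Contributions}

The best coefficient is given by an extremal problem for $k\times k$ zero-one matrices.

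\begin{definition}
Let $\bJ$ denote an all-ones matrix. For $p\in[0,1]$, set
\[
\sigma(p):=\sqrt{p(1-p)},\qquad \rho_k(p):=\min_{\bG\in\{0,1\}^{k\times k}}\|\bG-p\bJ\|_2,
\qquad \Lambda_k:=\max_{0<p<1}\frac{\rho_k(p)}{\sigma(p)} .
\]
\end{definition}

The maximum exists because $\rho_k$ is continuous and $\rho_k(p)\le k\min\{p,1-p\}$.

\subsubsection{General Matrices}

Our main result solves Problem \ref{pr} asymptotically in the whole range $k=o(d)$.

\begin{theorem}\label{th1}
For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that the following hold for all positive integers $k$ and $d$. For $\bA\in\R^{d\times d}$, write $\beta=\|\bA\|_{\rm F}^2/d$.
\begin{enumerate}
\item[{\rm(i)}] If $\|\bA\|_2\le1$ and $\beta d\ge Ck$, then $\bA$ has a $k\times k$ submatrix with
\[
\|\bA_{S,R}\|_2\le(1+\varepsilon)\Lambda_k\sqrt{\beta/d}.
\]
\item[{\rm(ii)}] If $d\ge Ck$, then there is $\bA\in\R^{d\times d}$ with $\|\bA\|_2\le1$ and $\beta\ge1-\varepsilon$, all of whose $k\times k$ submatrices satisfy
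\[
\|\bA_{S,R}\|_2\ge(1-\varepsilon)\Lambda_k/\sqrt d .
\]
\end{enumerate}
Moreover, $M_k(d)=(1+o(1))\Lambda_k/\sqrt d$ as $d/k\to\infty$, uniformly in $k$.
\end{theorem}

Rescaling the matrix in (ii) shows that (i) is also sharp for each smaller fixed $\beta$. We next locate $\Lambda_k$. Let $x_k$ be the largest root of $(1-\partial_x)^kx^k$, which is a multiple of the $k$-th Laguerre polynomial.

\begin{theorem}\label{th2}
\begin{enumerate}
\item[{\rm(i)}] We have $\Lambda_1=1$ and $\Lambda_2=\sqrt{12/5}$. For $k=2$, the maximum is attained at $p=3/8$.
\item[{\rm(ii)}] For every $k\ge2$, we have $k\le\Lambda_k^2<x_k<4k$.
\item[{\rm(iii)}] As $k\to\infty$, we have $\Lambda_k\ge2\sqrt k\,\big(1-O((\log\log k/\log k)^2)\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Inequality \eqref{cxx} is derived from the stronger result \cite[Theorem 1.1]{CXX}. That result bounds $d\min\|\bA_{S,R}\|_2^2$ by the largest root of the average of $\det[x\bI_k-d\,(\bA_{S,R})^{\rm T}\bA_{S,R}]$ over all $k$-sets $S$ and $R$. For orthogonal $\bA$, the Cauchy--Binet formula shows that this average is
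\[
\sum_{j=0}^k(-1)^j\binom kj^2d^j\binom dj^{-1}x^{k-j},
\]
which tends to $(1-\partial_x)^kx^k$ as $d\to\infty$. By Theorem \ref{th2} (ii), even the exact largest root gives a suboptimal constant for every fixed $k\ge2$. For $k=2$, the coefficient of $d^{-1/2}$ is $2\sqrt2\approx2.828$ in \eqref{cxx} and $\sqrt{2+\sqrt2}\approx1.848$ for the exact root. The optimal coefficient is $\sqrt{12/5}\approx1.549$.
\end{remark}

\subsubsection{Matrices with Bounded Kurtosis}

For slowly growing $k$, our extremal matrices have most of their Frobenius norm on a small fraction of the entries. Some such feature is necessary. For a nonzero $\bA\in\R^{d\times d}$, define the stable rank and the kurtosis by
\[
\srank(\bA):=\frac{\|\bA\|_{\rm F}^2}{\|\bA\|_2^2},\qquad
\mathrm{kurt}(\bA):=\frac{d^2\sum_{i,j}A_{ij}^4}{\|\bA\|_{\rm F}^4}.
\]
Hadamard matrices, discrete cosine matrices and typical orthogonal matrices have bounded kurtosis.

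\begin{theorem}\label{th3}
For $K\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(K,\varepsilon)$ such that the following hold.
\begin{enumerate}
\item[{\rm(i)}] Let $\bA\in\R^{d\times d}$ satisfy $\mathrm{kurt}(\bA)\le K$. If $k\ge C$ and $\srank(\bA)\ge k^{Ck}$, then $\bA$ has a $k\times k$ submatrix with
\[
\|\bA_{S,R}\|_2\le(1+\varepsilon)\sqrt k\cdot\|\bA\|_{\rm F}/d .
\]
If the entries of $\bA$ take at most $Q\ge2$ values, then $k^{Ck}$ may be replaced by $Q^{Ck}$.
\item[{\rm(ii)}] If $d\ge2$ and $C\log d\le k\le d$, then there is $\bA\in\{\pm1\}^{d\times d}$ with $\srank(\bA)\ge d/9$, all of whose $k\times k$ submatrices satisfy
\[
\|\bA_{S,R}\|_2\ge(2-\varepsilon)\sqrt k\cdot\|\bA\|_{\rm F}/d .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Hadamard matrices show that the factor $1$ in (i) is optimal. For sign matrices with stable rank at least $d/9$, the theorem places the transition from $1$ to $2$ at $k\asymp\log d$. For general entries it leaves a gap of a factor $\log\log d$, which we do not close. Our constants $C$ are not explicit, and we make no claim about efficient algorithms.
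\end{remark}

\subsection{Related Work}

{\bf Bounds for submatrices:}
Bourgain and Tzafriri \cite{BT} obtained the order $\sqrt{k/d}$ for principal submatrices of zero-diagonal contractions. Rudelson and Vershynin \cite{RV} treated random row submatrices, and Ravichandran \cite{Rav} applied interlacing polynomials to principal submatrices of positive contractions. For Problem \ref{pr}, the best earlier upper bounds that we know of are those of \cite{CXX}. The later paper \cite{CXX2} extends the interlacing method to CUR decompositions. Sharp constants for submatrices of fixed size have recently been found in a different problem, that of selecting a well-invertible $2\times2$ submatrix from two orthonormal columns \cite{SP,Nes}.

{\bf The upper bounds:}
Quasi-random graphs contain every small pattern \cite{CGW}. Proposition \ref{embed} is an analogue for real matrices. Apart from a degenerate case, a matrix of large stable rank approximately contains every pattern with two values $a$ and $-b$, where $ab$ is at most about the mean square entry. The level sets of such a matrix need not be quasi-random, so the pair $(a,b)$ has to be found along with the rows. Our counting argument adapts Pajor's proof of the Sauer--Shelah lemma \cite{Paj} and its tree version due to Mendelson and Vershynin \cite{MV}.

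{\bf The examples:}
For slowly growing $k$, we use a variant of F\"uredi's graphs \cite{Fur} and Jiang's form of the Alon--Boppana theorem \cite{Jia}. Alon--Boppana arguments were used earlier to limit spectral sparsification \cite{ST}. For bounded $k$, we need zero-one matrices of prescribed density that behave like symmetric designs. We construct them in the appendix as an auxiliary step. That construction borrows Schmidt's idea of steering Gauss sums by Davenport--Hasse lifting \cite{Sch}, the quadratic phases used by Kahane \cite{Kah}, and Dillon's functions that are constant on lines \cite{Dil}.

\section{Preliminaries}

\subsection{Notations}

For $\bX\in\R^{n\times n}$, set $\mu_r(\bX):=n^{-2}\sum_{i,j}|X_{ij}|^r$. If $\mu_2(\bX)=1$, then $\mathrm{kurt}(\bX)=\mu_4(\bX)$ and $\|\bX\|_2=n/\sqrt{\srank(\bX)}$. We allow the rows and columns of a submatrix to be listed in any order. We write $e(t):=e^{2\pi it}$ and $x_\pm:=\max\{\pm x,0\}$. For a multiplicative character $\chi$ of a finite field $\F$, let $g(\chi)$ be its Gauss sum with respect to the canonical additive character. If $\chi$ is nontrivial, we set $\chi(0)=0$, and we have $|g(\chi)|=\sqrt{|\F|}$.

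\subsection{Interlacing Polynomials and Graph Eigenvalues}

We use \eqref{cxx} in the following homogeneous form.

\begin{lemma}[{\cite[Theorem 1.4]{CXX}}]\label{lcxx}
If $k<n/2$, then every $\bY\in\R^{n\times n}$ has a $k\times k$ submatrix of norm at most $\frac kn\|\bY\|_2+2\sqrt{k\,\mu_2(\bY)}$.
\end{lemma}

\begin{lemma}[{\cite{MSS}}]\label{lmss}
Let $\bv_1,\ldots,\bv_m$ be independent random vectors in $\R^k$ with finite support.
\begin{enumerate}
\item[{\rm(i)}] Form the tree whose nodes at depth $j$ are the possible values of $(\bv_1,\ldots,\bv_j)$. Attach to each node the conditional expectation of $\det[x\bI_k-\sum_i\bv_i\bv_i^{\rm T}]$. These polynomials are real-rooted. The children of each internal node have a common interlacing, and one of them has largest root at most that of the node.
\item[{\rm(ii)}] If $\sum_i\E\bv_i\bv_i^{\rm T}\preceq u\bI_k$ and $\E\|\bv_i\|^2\le u$ for all $i$, then $\|\sum_i\bv_i\bv_i^{\rm T}\|_2\le4u$ with positive probability.
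\end{enumerate}
\end{lemma}

Part (ii) is \cite[Theorem 1.4]{MSS}, applied after adding deterministic vectors of squared length at most $u$ to make the sum of the expectations equal to $u\bI_k$.

\begin{lemma}[{\cite[Theorem 8]{Jia}}]\label{ljiang}
Let $D'\ge1$, and let $r\ge1$ be an integer. Suppose that a graph has average degree at least $D'$ after the deletion of any ball of radius $r$. Then its second largest adjacency eigenvalue is at least $2\sqrt{D'-1}\cos\frac{\pi}{r+1}$.
\end{lemma}

\section{Properties of the Constant $\Lambda_k$: Proof of Theorem \ref{th2}}

The ratio $\rho_k(p)/\sigma(p)$ behaves differently for fixed $p$ and for $p$ close to $1/k$. The first regime is covered by the following auxiliary statement.

\begin{prop}\label{design}
For every $\delta>0$ there is $n_0$ such that $\rho_n(p)\le(\sigma(p)+\delta)\sqrt n$ for all $n\ge n_0$ and all $p\in[0,1]$.
\end{prop}

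\begin{proof}
See Appendix \ref{app}.
\end{proof}

In the second regime, the ratio is twice as large.

\begin{lemma}\label{sparse}
Let $q=\lfloor k/\log^4k\rfloor$. As $k\to\infty$,
\[
\frac{\rho_k(1/q)}{\sigma(1/q)}\ge2\sqrt k\,\bigg(1-O\Big(\Big(\frac{\log\log k}{\log k}\Big)^2\Big)\bigg).
\]
\end{lemma}

\begin{proof}
Set $p=1/q$ and $D=pk$. For large $k$ we have $p\le1/2$ and $\log^4k\le D\le2\log^4k$. Let $\bG$ attain $\rho_k(p)$, and put $\bX=\bG-p\bJ$. Since $\sigma(p)\le\sqrt{D/k}$, we may assume that $\|\bX\|_2\le2\sqrt D$.

Consider the bipartite graph on $2k$ vertices with biadjacency matrix $\bG$. Each row and column of $\bX$ has squared length at most $4D$, so all degrees are at most $\Delta:=16D$. The number of edges is
\[
pk^2+\sum_{i,j}X_{ij}\ge k(D-2\sqrt D).
\]
Let $r=\lfloor\log k/\log\Delta\rfloor-2$. A ball of radius $r$ meets at most $\Delta^{r+2}\le k$ edges. After its deletion, the average degree is therefore at least $D-2\sqrt D-1$.

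The second largest eigenvalue of the graph is the second singular value of $\bG$. This is at most $\|\bX\|_2$, because $p\bJ$ has rank one. Lemma \ref{ljiang} gives
\[
\|\bX\|_2\ge2\sqrt{D-2\sqrt D-2}\,\cos\frac\pi{r+1}=2\sqrt D\,\big(1-O(D^{-1/2}+r^{-2})\big).
\]
Dividing by $\sigma(p)\le\sqrt{D/k}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(i) The case $k=1$ follows from $\rho_1(p)=\min\{p,1-p\}$. Let $k=2$. Replacing $\bG$ by $\bJ-\bG$, we may assume that $p\le1/2$. For $p\le3/8$, the choice $\bG=\mathbf 0$ gives
\[
\rho_2(p)/\sigma(p)\le2\sqrt{p/(1-p)}\le\sqrt{12/5}.
\]
If $\bG$ has exactly one nonzero entry, then $\|\bG-p\bJ\|_2=\frac12(1-2p+\sqrt{1+4p^2})$. This decreases in $p$ and equals $3/4$ at $p=3/8$. For $3/8\le p\le1/2$, the ratio is therefore at most $\frac34/\sigma(3/8)=\sqrt{12/5}$.

At $p=3/8$, both of these choices have norm $3/4$. If $\bG$ has two ones in a row or column, the norm is at least $\frac58\sqrt2>\frac34$. The remaining $\bG$ are permutation matrices, for which the norm is $1$. Hence $\rho_2(3/8)=3/4$.

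(ii) Taking $p=1/2$ and considering one column gives $\Lambda_k\ge\sqrt k$. The Laguerre roots are the eigenvalues of the symmetric tridiagonal matrix with diagonal $1,3,\ldots,2k-1$ and off-diagonal $1,2,\ldots,k-1$. Its row sums show that $x_k<4k$. Also, $x_j$ is strictly increasing in $j$, so $(1-\partial_x)^jx^j$ does not vanish at $x_k$ for $0\le j<k$.

Suppose that $\rho_k(p)^2\ge x_k\sigma(p)^2$ for some $p\in(0,1)$. Let $\bG$ have independent Bernoulli entries with mean $p$, and let $\bv_1,\ldots,\bv_k$ be the columns of $(\bG-p\bJ)/\sigma(p)$. Since $\E\bv_i\bv_i^{\rm T}=\bI_k$, the matrix determinant lemma shows that the polynomials at depth $j$ in Lemma \ref{lmss} (i) are
\[
(1-\partial_x)^{k-j}\det\Big[x\bI_k-\sum_{i\le j}\bv_i\bv_i^{\rm T}\Big].
\]
By assumption every leaf, and hence every node, has largest root at least $x_k$.

Consider an internal node whose largest root equals $x_k$. One child has largest root $x_k$, so by common interlacing every child has second largest root at most $x_k$. Thus every child is nonpositive at $x_k$. Their average vanishes there, so every child vanishes at $x_k$.

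At depth $1$, the polynomials are $(1-\partial_x)^{k-1}(x^k-\|\bv_1\|^2x^{k-1})$. They can all vanish at $x_k$ only if $\|\bv_1\|$ is constant, which forces $p=1/2$. In that case all of them equal $(1-\partial_x)^kx^k$. Consequently all the polynomials at depth $2$, namely
\[
(1-\partial_x)^{k-2}\big(x^{k-2}(x-k)^2-\langle\bv_1,\bv_2\rangle^2x^{k-2}\big),
\]
vanish at $x_k$. This forces $\langle\bv_1,\bv_2\rangle^2$ to be constant, which is false for sign vectors of length $k\ge2$.

(iii) This follows from Lemma \ref{sparse}.
\end{proof}

\section{Two-Valued Patterns in Matrices of Large Stable Rank}

Both upper bounds rest on the following proposition. Its proof occupies this section.

\begin{prop}\label{embed}
For $\delta\in(0,1/3]$ and $\kappa\in(0,1]$ there is $C=C(\delta,\kappa)$ with the following property. Let $\bX\in\R^{d\times d}$ satisfy $\mu_2(\bX)=1$, and let $k\ge1$. Let $Q\ge2$ be either $2k$ or an upper bound for the number of distinct entries of $\bX$. Suppose that $s:=\srank(\bX)\ge Q^{Ck}$, and set $n:=\lceil ds^{-1/4}\rceil$. Then $n>2k$, and at least one of the following holds.
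\begin{enumerate}
\item[{\rm(a)}] Some $n\times n$ submatrix $\bY$ of $\bX$ satisfies $\mu_1(\bY)\le2\kappa$ and $\mu_4(\bY)\le4\mu_4(\bX)/\delta$.
\item[{\rm(b)}] There are $a,b\in[0,8/\kappa]$ with $ab\le1+5\delta$ such that, for every $\bT\in\{a,-b\}^{k\times k}$, some $k\times k$ submatrix satisfies $\|\bX_{S,R}-\bT\|_2\le\delta\sqrt k$.
\end{enumerate}
\end{prop}

\subsection{Two Values from One Distribution}

We fix the parameters
\[
\gamma:=\frac{\kappa\delta}{24},\qquad \eta:=\frac{\kappa\delta^2}{300},\qquad
L:=\eta\Big\lceil\frac2{\gamma\eta}\Big\rceil,\qquad \tau:=\frac{\gamma^2\eta}{4L}.
\]
A \emph{bin} is an interval $[j\eta,(j+1)\eta)\subset[-L,L)$ with $j\in\Z$. A pair $(a,b)$ is \emph{admissible} if $a,b\in\eta\Z\cap[0,8/\kappa]$ and $ab\le1+5\delta$. For such a pair, $[a,a+\eta)$ and $[-b-\eta,-b)$ are bins.

\begin{lemma}\label{pair}
Let $Y$ be a random variable with $\E Y^2\le1+3\delta$, $|\E Y|\le\gamma$ and $\E|Y|\ge\kappa$. Then there is an admissible pair $(a,b)$ such that $Y$ lies in each of $[a,a+\eta)$ and $[-b-\eta,-b)$ with probability at least $\tau$.
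\end{lemma}

\begin{proof}
Call a bin heavy if it has probability at least $\tau$, and let $H$ be the event that $Y$ lies in a heavy bin. Since $\E Y^2\le2$,
\[
\mathbb P(H^c)\le\frac{2L}\eta\tau+\frac2{L^2}\le\gamma^2,\qquad \E|Y|1_{H^c}\le2\gamma .
\]
Hence $|\E Y1_H|\le3\gamma$ and $\E Y_\pm1_H\ge(\kappa-\gamma)/2-2\gamma\ge\kappa/4$. In particular, there are heavy bins on both sides of the origin. Let $[a,a+\eta)$ and $[-b-\eta,-b)$, with $a,b\ge0$, be the closest ones.

On $H$ we have $Y\ge a$ or $Y<-b$. Thus $2\ge a\,\E Y_+1_H$, so $a\le8/\kappa$, and likewise $b\le8/\kappa$. Taking expectations in $(Y-a)(Y+b)1_H\ge0$ gives
\[
ab(1-\gamma^2)\le\E Y^2+|a-b|\cdot|\E Y1_H|\le1+3\delta+24\gamma/\kappa=1+4\delta .
\]
Therefore $ab\le1+5\delta$.
\end{proof}

\subsection{Proof of Proposition \ref{embed}}

We first choose rows that are close to a martingale difference sequence. We then extract a binary tree on which a single admissible pair is always available. Random paths in this tree produce the required columns.

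\begin{proof}[Proof of Proposition \ref{embed}]
Since $s\le d$, we have $s^{3/4}\le n\le2ds^{-1/4}$. In particular, $n>2k$ when $C$ is large. Assume that (a) fails. Give the column set $\Omega=[d]$ the uniform measure, and regard the $i$-th row as a random variable $X_i$ on $\Omega$. Let $N$ be the number of admissible pairs. Set $m=C_1k$, where the integer $C_1=C_1(\delta,\kappa)\ge2N$ is so large that
\begin{equation}\label{C1}
C_1\tau\delta/4>2N\log_2(eC_1/2).
\end{equation}

\emph{Step 1: choosing the rows.}
Let $\psi(x)=x^2+\delta x^4/\mu_4(\bX)$. Its average over the entries of $\bX$ is $1+\delta$. Call a row $i$ \emph{weak} on $U\subset\Omega$ if
\[
\E[\psi(X_i)\mid U]\le2\quad\text{and}\quad\E[\,|X_i|\mid U]<\kappa .
\]
If $|U|\ge n$, then fewer than $n$ rows are weak on $U$. Otherwise, averaging over the $n$-subsets of $U$ gives an $n\times n$ submatrix on which $\psi(x)/2+|x|/\kappa$ has mean at most $2$, and this submatrix satisfies (a).

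Define $\pi(x)=\frac\eta k\lfloor kx/\eta\rfloor$ for $x\in[-L,L)$, and $\pi(x)=\infty$ otherwise. The value $\pi(x)$ determines the bin containing $x$. On the entries of $\bX$, the map $\pi$ takes at most $Q^{C_2}$ values, where $C_2=C_2(\delta,\kappa)$. We choose distinct rows $i_1,\ldots,i_m$ in turn. Let $\mathcal F_t$ be the partition of $\Omega$ generated by $\pi(X_{i_1}),\ldots,\pi(X_{i_t})$, with $\mathcal F_0=\{\Omega\}$. Its nonempty parts are the \emph{cells of depth $t$}. There are at most $M:=Q^{C_2m}$ of them.

For every function $\varphi$ on $\Omega$, the identity $\|\bX\|_2^2=d^2/s$ gives $\sum_i(\E X_i\varphi)^2\le\frac ds\E\varphi^2$. Applying this to the normalized indicators of the cells yields
\[
\sum_{i=1}^d\E\big(\E[X_i\mid\mathcal F_{t-1}]\big)^2\le Md/s .
\]
By Markov's inequality, at least $\delta d/2$ rows satisfy $\E\psi(X_i)\le1+2\delta$. For large $C$, the assumption $s\ge Q^{Ck}$ implies
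\begin{equation}\label{room}
m+Mn+\frac{8Md}{\gamma^2\delta s}<\frac{\delta d}8 .
\end{equation}
We can therefore choose a new row $i_t$ that is weak on no cell of $\mathcal F_{t-1}$ of size at least $n$, and that satisfies
\[
\E\psi(X_{i_t})\le1+2\delta,\qquad \E\big(\E[X_{i_t}\mid\mathcal F_{t-1}]\big)^2\le\gamma^2\delta/8 .
\]

Call a cell $U$ of depth $t-1$ \emph{good} if
\[
\E[\psi(X_{i_t})\mid U]\le1+3\delta,\qquad |\E[X_{i_t}\mid U]|\le\gamma,\qquad |U|\ge n .
\]
The first condition holds with probability at least $\delta/(1+3\delta)\ge\delta/2$. By Markov's inequality and \eqref{room}, each of the other two fails with probability at most $\delta/8$. So the good cells of each depth have total probability at least $\delta/4$. The row $i_t$ is not weak on a good cell, so Lemma \ref{pair} applies to the conditional law of $X_{i_t}$ there.

\emph{Step 2: finding one pair that works along a tree.}
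A \emph{word} is a sequence
\[
\big((t_1,a_1,b_1),\ldots,(t_l,a_l,b_l)\big)
\]
with $1\le t_1<\cdots<t_l\le m$ and all pairs $(a_j,b_j)$ admissible. We define recursively when a cell \emph{carries} a word. Every cell carries the empty word. A cell $U$ of depth $t$ carries a nonempty word if $t<t_1$ and some cell $V\subset U$ of depth $t_1-1$ has two children $V_1,V_0\in\mathcal F_{t_1}$ with the following properties:
\begin{itemize}
\item $X_{i_{t_1}}\in[a_1,a_1+\eta)$ on $V_1$, and $X_{i_{t_1}}\in[-b_1-\eta,-b_1)$ on $V_0$;
\item both $V_1$ and $V_0$ carry the word with its first letter deleted.
\end{itemize}
A word carried by a child is carried by its parent. By induction on the length, a cell that carries a word also carries all its subsequences.

Let $\nu(U)\ge1$ be the number of words carried by $U$. Suppose that $U$ is good and has depth $t-1$, and take $(a,b)$ from Lemma \ref{pair}. Let $U_1$ and $U_0$ be any children of $U$ on which $X_{i_t}$ lies in $[a,a+\eta)$ and $[-b-\eta,-b)$, respectively. Then $U$ carries every word carried by $U_1$ or $U_0$. It also carries every word obtained by prefixing $(t,a,b)$ to a word carried by both. Hence
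\[
\nu(U)\ge\nu(U_1)+\nu(U_0).
\]
It follows that, for at least one of the two bins, all the corresponding children have $\nu\le\nu(U)/2$. These children have conditional probability at least $\tau$.

Now follow the cells containing a uniformly random column. The quantity $\log_2\nu$ never increases, and its expectation drops by at least $\tau\delta/4$ at each depth. Therefore
\[
\log_2\nu(\Omega)\ge m\tau\delta/4 .
\]
The number of words of length at most $2kN$ is at most
\[
\sum_{l\le2kN}\binom mlN^l\le(eC_1/2)^{2kN}.
\]
By \eqref{C1}, $\Omega$ carries a longer word. Passing to a subsequence, we obtain a carried word of length $2k$ whose letters all have the same admissible pair $(a,b)$.

Let $r_1,\ldots,r_{2k}$ be the corresponding rows. Unfolding the definition gives nonempty sets $U_\omega$, indexed by the binary strings $\omega$ of length at most $2k$. If $\omega$ has length $t-1$, then $U_{\omega1}$ and $U_{\omega0}$ are disjoint subsets of $U_\omega$, on which $\pi(X_{r_t})$ takes constant values
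\[
y_{\omega1}\in[a,a+\eta),\qquad y_{\omega0}\in[-b-\eta,-b).
\]

\emph{Step 3: choosing the columns.}
Fix $\bT\in\{a,-b\}^{k\times k}$, and take $S=(r_{k+1},\ldots,r_{2k})$. Independently for each $j\in[k]$, we generate a random string of length $2k$. Its first $k$ bits form the $j$-th standard basis vector. Given its first $k+t-1$ bits $\omega$, where $t\in[k]$, we choose the next bit $z$ so that $y_{\omega z}$ has conditional mean $T_{tj}$. This is possible because $y_{\omega0}\le T_{tj}\le y_{\omega1}$. The error $Z_{tj}:=y_{\omega z}-T_{tj}$ has conditional mean zero and conditional variance
\[
(y_{\omega1}-T_{tj})(T_{tj}-y_{\omega0})\le\eta(a+b+\eta)\le17\eta/\kappa=:v .
\]
The columns $\mathbf z_j$ of $\bZ$ are independent, and each is a martingale difference sequence. Hence $\E\mathbf z_j\mathbf z_j^{\rm T}\preceq v\bI_k$. Lemma \ref{lmss} (ii), with $u=vk$, gives an outcome with $\|\bZ\|_2\le2\sqrt{vk}$.

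For this outcome, choose one column from the set $U_\omega$ of each of the $k$ strings. These sets are disjoint because the strings have different prefixes. We obtain a list $R$ of $k$ distinct columns, and every entry of $\bX_{S,R}-\bT-\bZ$ has absolute value at most $\eta/k$. Therefore
\[
\|\bX_{S,R}-\bT\|_2\le2\sqrt{17\eta k/\kappa}+\eta\le\delta\sqrt k ,
\]
which proves (b).
\end{proof}

\section{Upper Bounds: Proof of Theorem \ref{th1} (i) and Theorem \ref{th3} (i)}

In both proofs we put $\bX=d\bA/\|\bA\|_{\rm F}$ and $s=\srank(\bA)$, so that $\mu_2(\bX)=1$. Suppose that alternative (b) of Proposition \ref{embed} holds. Let $p=b/(a+b)$, or $p=0$ if $a=b=0$. For every zero-one matrix $\bG$, the matrix $(a+b)(\bG-p\bJ)$ has entries in $\{a,-b\}$. Thus
\begin{equation}\label{useb}
\min_{S,R}\|\bX_{S,R}\|_2\le(a+b)\rho_k(p)+\delta\sqrt k,\qquad (a+b)\sigma(p)=\sqrt{ab}\le1+3\delta .
\end{equation}

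\begin{proof}[Proof of Theorem \ref{th1} (i)]
We have $d\ge s\ge\beta d\ge Ck$. By Theorem \ref{th2}, there is $k_0\ge1$ such that $2\sqrt k\le(1+\varepsilon/2)\Lambda_k$ for all $k>k_0$. For such $k$ and large $C$, Lemma \ref{lcxx} gives a submatrix of $\bX$ of norm at most
\[
k/\sqrt s+2\sqrt k\le\sqrt{k/C}+(1+\varepsilon/2)\Lambda_k\le(1+\varepsilon)\Lambda_k .
\]

For $k\le k_0$, apply Proposition \ref{embed} with $\delta=\varepsilon/4$, $\kappa=1/(2k_0^2)$ and $Q=2k$. Its hypothesis holds when $C$ is large in terms of $\varepsilon$. In case (a), averaging gives a $k\times k$ submatrix whose entries have absolute sum at most $2\kappa k^2\le1$. Its norm is at most $1\le\Lambda_k$. In case (b), \eqref{useb} gives the bound $(1+3\delta)\Lambda_k+\delta\sqrt k\le(1+\varepsilon)\Lambda_k$. Since $\bA=\sqrt{\beta/d}\,\bX$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3} (i)]
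Apply Proposition \ref{embed} with $\delta=\varepsilon/5$ and $\kappa=\sqrt{\delta/K}/32$. For large $C$, either assumption on the stable rank implies its hypothesis.

In case (a), H\"older's inequality gives
\[
\mu_2(\bY)\le\mu_1(\bY)^{2/3}\mu_4(\bY)^{1/3}\le(16\kappa^2K/\delta)^{1/3}=1/4 .
\]
Also $\|\bY\|_2\le d/\sqrt s$. By Lemma \ref{lcxx}, $\bY$ has a $k\times k$ submatrix of norm at most $ks^{-1/4}+\sqrt k\le(1+\varepsilon)\sqrt k$.

In case (b), we have $a+b\le16/\kappa$. Since $k\ge C$, Proposition \ref{design} gives $(a+b)\rho_k(p)\le(\sqrt{ab}+\delta)\sqrt k$. Now \eqref{useb} gives the bound $(1+5\delta)\sqrt k=(1+\varepsilon)\sqrt k$.
\end{proof}

\section{Extremal Matrices: Proof of Theorem \ref{th1} (ii) and Theorem \ref{th3} (ii)}

We use three families of matrices. Proposition \ref{design} covers bounded $k$. The next two lemmas cover large $k$ below and above the order $\log d$.

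\begin{lemma}\label{furedi}
For $\delta\in(0,1)$ and $C_1>0$ there are $q_0=q_0(\delta)$ and $d_0=d_0(\delta,C_1)$ with the following property. If $d\ge d_0$ and $q$ is an integer with $q_0\le q\le C_1\log d$, then
\[
\rho_d(1/q)\le(1+\delta)\sigma(1/q)\sqrt d .
\]
\end{lemma}

\begin{proof}
The Siegel--Walfisz theorem \cite[Corollary 5.29]{IK} implies that the number of primes up to $x$ congruent to $1$ modulo $q$ is $(1+o(1))x/(\phi(q)\log x)$, uniformly for $q\le\log^2x$. So for large $d$ there is a prime $P\equiv1\pmod q$ with $d\le qP\le(1+\delta)d$.

Let $\chi$ be a character of $\F_P^*$ of order $q$. Index rows and columns by pairs $(x,z)$, where $x\in\F_P$ and $z$ is a $q$-th root of unity. Put $G_{(x,z),(y,w)}=1$ if $\chi(x-y)=z\bar w$, and $0$ otherwise. For $0\le j<q$, the matrices $\mathbf\Pi_j=\frac1q(\bar z^jw^j)_{z,w}$ are mutually orthogonal projections. Orthogonality of characters gives
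\[
\bG-\frac1q\bJ=-\bI_P\otimes\mathbf\Pi_0+\sum_{j=1}^{q-1}\big(\chi^j(x-y)\big)_{x,y}\otimes\mathbf\Pi_j .
\]
The nonzero eigenvalues of each circulant $(\chi^j(x-y))_{x,y}$ have modulus $|g(\chi^j)|=\sqrt P$. Hence
\[
\|\bG-\bJ/q\|_2=\sqrt P\le\sqrt{(1+\delta)d/q}\le(1+\delta)\sigma(1/q)\sqrt d
\]
for large $q$. It remains to take any $d\times d$ submatrix.
\end{proof}

\begin{lemma}\label{random}
For $\delta\in(0,1)$ there is $C_1$ with the following property. Let $d\ge2$ and $C_1\log d\le k\le d$. Let $\bX$ be a $d\times d$ matrix of independent uniform signs. Alternatively, if $d\ge C_1k$, let $\bX=\sqrt d\,\mathbf U$ with $\mathbf U$ uniform on $SO(d)$. In either case, with probability at least $3/4$, every $k\times k$ submatrix of $\bX$ has norm at least $(2-\delta)\sqrt k$.
\end{lemma}

\begin{proof}
Consider a $k\times k$ matrix of independent signs or standard Gaussians. By the Marchenko--Pastur theorem \cite{BS}, the empirical distribution of its singular values, divided by $\sqrt k$, converges to the quarter-circle law on $[0,2]$. So there is $\theta=\theta(\delta)>0$ such that, for $j=\lceil\theta k\rceil$, its $j$-th singular value is at least $(2-\delta/4)\sqrt k$ with probability tending to $1$.

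Any $k$ columns of $\mathbf U$ are distributed as $\mathbf\Gamma(\mathbf\Gamma^{\rm T}\mathbf\Gamma)^{-1/2}$, where $\mathbf\Gamma$ is a $d\times k$ standard Gaussian matrix. Moreover, $\|\mathbf\Gamma\|_2\le\sqrt d+2\sqrt k$ with probability at least $1-e^{-k/2}$. Fix $S$ and $R$, and let $\Phi(\bX)$ be the mean of the $j$ largest singular values of $\bX_{S,R}$. For large $C_1$, these facts show that in both models a median $m_\Phi$ of $\Phi$ is at least $(2-\delta/2)\sqrt k$.

The function $\Phi$ is convex and $j^{-1/2}$-Lipschitz for the Frobenius norm. Talagrand's inequality for convex functions of signs and the concentration inequality on $SO(d)$ \cite{Led,MS} both give
\[
\mathbb P(\Phi\le m_\Phi-u)\le4e^{-cju^2},
\]
where $c>0$ is absolute. Take $u=\delta\sqrt k/2$ and sum over $S$ and $R$. The failure probability is at most $4d^{2k}e^{-c\theta\delta^2k^2/4}$, which is below $1/4$ for large $C_1$.
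\end{proof}

\begin{proof}[Proof of Theorem \ref{th3} (ii)]
A random sign matrix has norm at most $3\sqrt d$ with probability tending to $1$ \cite{BS}. Its stable rank is then at least $d/9$. Combine this with Lemma \ref{random}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1} (ii)]
Let $\delta=\varepsilon/4$. Suppose that $0<p<1$ and that $\bG\in\{0,1\}^{d\times d}$ satisfies $\|\bG-p\bJ\|_2\le(1+\delta)\sigma(p)\sqrt d$. Then
\[
\bA:=\frac{\bG-p\bJ}{(1+\delta)\sigma(p)\sqrt d}
\]
is a contraction. Each entry $x$ of $\bG-p\bJ$ satisfies $x^2=\sigma(p)^2+(1-2p)x$, so $\|\bG-p\bJ\|_{\rm F}^2\ge\sigma(p)^2d^2-d\|\bG-p\bJ\|_2$. Together with the definition of $\rho_k$, this gives
\begin{equation}\label{lower}
\beta\ge\frac1{(1+\delta)^2}-\frac1{\sigma(p)\sqrt d},\qquad
\min_{S,R}\|\bA_{S,R}\|_2\ge\frac{\rho_k(p)}{(1+\delta)\sigma(p)\sqrt d}.
\end{equation}

Take $C_1$ from Lemma \ref{random}. Choose $k_0$ so that, for all $k>k_0$, the integer $q=\lfloor k/\log^4k\rfloor$ lies in $[q_0(\delta),k]$ and the ratio in Lemma \ref{sparse} is at least $2(1-\delta)\sqrt k$. Since $d\ge Ck$, we may assume that $d$ and $d/k$ are large in terms of $\varepsilon$. Recall that $\Lambda_k\le2\sqrt k$.
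\begin{itemize}
\item If $k\le k_0$, let $p$ attain the maximum in the definition of $\Lambda_k$. Only finitely many values of $p$ are involved, so Proposition \ref{design} supplies $\bG$ for all large $d$. Then \eqref{lower} proves the claim.
\item If $k_0<k\le C_1\log d$, let $p=1/q$. Lemma \ref{furedi} supplies $\bG$, and $\sigma(p)\sqrt d$ is large because $q\le C_1\log d$. Again \eqref{lower} proves the claim.
\item If $k>C_1\log d$, take an orthogonal matrix from Lemma \ref{random}.
\end{itemize}
This proves (ii).

For the last assertion of the theorem, it remains to treat contractions with $\beta d<Ck$, to which (i) does not apply. For these, Lemma \ref{lcxx} gives a submatrix of norm at most $(1+2\sqrt C)k/d$. This is less than $\sqrt{k/d}\le\Lambda_k/\sqrt d$ when $d/k$ is large.
\end{proof}

\appendix

\section{Appendix}\label{app}

We prove Proposition \ref{design}. We first find a function that essentially takes the values $1-p$ and $-p$, and whose Fourier coefficients have nearly the same moduli as those of a function bounded by $\sigma(p)$. Gauss sums then supply the phases that convert one function into the other.

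\subsection{Two Polynomials with Matching Fourier Moduli}

\begin{lemma}\label{poly}
Let $0<p<1$ and $\theta>0$. There are real trigonometric polynomials $f$ and $h$ on $\R/\Z$, both with mean zero, such that
\[
-p\le f\le1-p,\qquad \int f^2>\sigma(p)^2-\theta,\qquad |h|\le\sigma(p),\qquad
\sum_{a\in\Z}\big||\hat f(a)|-|\hat h(a)|\big|<\theta .
\]
\end{lemma}

\begin{proof}
For large $m$, choose $u:\{\pm1\}^m\to[0,1]$ with mean $p$ and with values in $\{0,1\}$ except at one point. Write
\[
u(x)=p+\sum_{T\ne\emptyset}c_T\prod_{i\in T}x_i,\qquad \sigma_0^2:=\sum_Tc_T^2\in[\sigma(p)^2-2^{-m},\sigma(p)^2].
\]
From now on, $T$ ranges over the nonempty sets with $c_T\neq0$. This multi-affine polynomial maps $[-1,1]^m$ into $[0,1]$.

Let $r$ be a Fej\'er mean of the square wave. It has mean zero and $|r|\le1$, and we can make $\int r^2$ arbitrarily close to $1$. For an integer $B>2\deg r$, set
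\[
W_T(t)=\prod_{i\in T}r(B^{i-1}t),\qquad F=\sum_Tc_TW_T .
\]
By uniqueness of balanced base-$B$ expansions, the $W_T$ have pairwise disjoint spectra that avoid $0$, and $\int W_T^2=(\int r^2)^{|T|}$. Also $|W_T|\le1$ and $-p\le F\le1-p$. Choose a smooth $w:\R\to[0,1]$ with compact support in $(0,1)$. We choose $m$, $r$ and $w$ so that $\int w^2\int F^2>\sigma(p)^2-\theta$.

Partition $[0,1)$ into intervals $[s_T,s_T+\alpha_T)$ of lengths $\alpha_T=c_T^2/\sigma_0^2$. For $\lambda>0$ and $y\in[0,1)$, define
\begin{align*}
f_0(t,y)&=w(y)\,F(t+\lambda y^2/2),\\
h_0(t,y)&=\sigma_0\sum_Tw\Big(\frac{y-s_T}{\alpha_T}\Big)\,W_T\Big(t+\frac{\lambda(y-s_T)^2}{2\alpha_T}\Big).
\end{align*}
These are smooth functions on $(\R/\Z)^2$. They satisfy $-p\le f_0\le1-p$, $\iint f_0^2>\sigma(p)^2-\theta$ and $|h_0|\le\sigma(p)$.

Put $I(\nu,z)=\int_\R w(y)e(\nu(y^2/2-zy))\,dy$. If $j$ is in the spectrum of $W_T$, $l\in\Z$ and $z=l/(j\lambda)$, then
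\begin{equation}\label{coef}
|\hat f_0(j,l)|=|c_T\hat W_T(j)|\,|I(j\lambda,z)|,\qquad
|\hat h_0(j,l)|=\sigma_0\alpha_T|\hat W_T(j)|\,|I(j\lambda\alpha_T,z)| .
\end{equation}
For all other $j$, both coefficients vanish. The Fourier transform of the Fresnel kernel gives
\[
|I(\nu,z)|=|\nu|^{-1/2}\Big|\int_\R\hat w(\xi)\,e\Big(-\frac{\xi^2}{2\nu}\Big)e(\xi z)\,d\xi\Big| .
\]
For $|\nu|\ge1$, the function $\hat w(\xi)(e(-\xi^2/(2\nu))-1)$ and its second derivative have $L^1$ norm $O(1/|\nu|)$. Integrating by parts twice, we obtain
\[
|I(\nu,z)|=|\nu|^{-1/2}w(z)+O\big(|\nu|^{-3/2}(1+z^2)^{-1}\big).
\]
Since $\sigma_0\sqrt{\alpha_T}=|c_T|$, the main terms in \eqref{coef} agree. Only finitely many $j$ occur, and for each of them $\sum_l(1+z^2)^{-1}=O(\lambda)$. Therefore
\[
\sum_{j,l}\big||\hat f_0(j,l)|-|\hat h_0(j,l)|\big|=O(\lambda^{-1/2}),
\]
which is less than $\theta$ for large $\lambda$.

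Convolve both functions in $y$ with the same Fej\'er kernel of large degree. This preserves all four estimates and produces trigonometric polynomials. Finally, substitute $y=B't$, where $B'>2\deg F$ is an integer. The map $(j,l)\mapsto j+B'l$ is injective and nonzero on the frequencies that occur. The resulting $f$ and $h$ therefore have the required properties.
\end{proof}

\subsection{Prescribing the Phases of Gauss Sums}

The next lemma is a special case of the known independence of Gauss sums; see \cite{RL} for general results. We derive it from classical facts.

\begin{lemma}\label{gauss}
Let $z_1,\ldots,z_D$ be complex numbers of modulus one, and let $\theta>0$. There are arbitrarily large finite fields $\F$ with a multiplicative character $\chi$ of odd order greater than $D$ such that $|g(\chi^a)/\sqrt{|\F|}-z_a|<\theta$ for all $a\in[D]$.
\end{lemma}

\begin{proof}
Choose primes $N>D^2+2D$ and $\ell\equiv1\pmod N$. Then $\ell$ splits into distinct primes $\mathfrak p_1,\ldots,\mathfrak p_{N-1}$ in $\mathbb Q(e(1/N))$. Stickelberger's relation \cite[Chapter 14]{IR} states that, for a character $\chi_0$ of $\F_\ell^*$ of order $N$ and a suitable labelling of these primes, $g(\chi_0^a)^N$ has valuation $(at\bmod N)$ at $\mathfrak p_t$ for $1\le a,t<N$.

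We claim that the numbers $\gamma_a=-g(\chi_0^a)/\sqrt\ell$, $a\in[D]$, are multiplicatively independent. Suppose that $\prod_a\gamma_a^{n_a}=1$ for integers $n_a$ that are not all zero. Raising to the power $2N$ and taking valuations shows that
\[
V(t):=\sum_an_a(at\bmod N)
\]
does not depend on $t\in[N-1]$. Since $V(2)=2V(1)$, it is identically zero, and $\sum_aan_a=0$. In particular, the largest $b$ with $n_b\ne0$ is at least $2$. For $t=\lceil N/b\rceil$, the inequality $N>b^2$ gives $(b-1)t<N<bt<2N$. Hence $V(t)=-Nn_b\ne0$, a contradiction.

By Kronecker's theorem, there are arbitrarily large $n$ with $|\gamma_a^n+z_a|<\theta$ for all $a$. Let $\F=\F_{\ell^n}$, and let $\chi$ be $\chi_0$ composed with the norm map. The Davenport--Hasse relation \cite[Chapter 11]{IR} gives $-g(\chi^a)=(-g(\chi_0^a))^n$, which proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{design}}

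We need one rounding estimate.

\begin{lemma}\label{round}
Let $\bY\in[-p,1-p]^{n\times n}$. Suppose that the numbers $(Y_{ij}+p)(1-p-Y_{ij})$ have mean at most $\theta\le1$ in each row and each column. Then $\rho_n(p)\le\|\bY\|_2+C_0\theta^{1/4}\sqrt n$, where $C_0$ is absolute.
\end{lemma}

\begin{proof}
Let $\bG$ have independent Bernoulli entries with means $Y_{ij}+p$, and put $\bZ=\bG-p\bJ-\bY$. Lata{\l}a's inequality for independent centered entries \cite{Lat} states that
\[
\E\|\bZ\|_2\le C\Big(\max_i\Big(\sum_j\E Z_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E Z_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E Z_{ij}^4\Big)^{1/4}\Big).
\]
The claim follows because $\E Z_{ij}^4\le\E Z_{ij}^2=(Y_{ij}+p)(1-p-Y_{ij})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{design}]
First fix $p\in(0,1)$ and $\theta\in(0,1/2)$. Take $f$ and $h$ from Lemma \ref{poly}, both of degree at most $D$. Use Lemma \ref{gauss} to choose a large field $\F$ and a character $\chi$ such that the numbers $g_a=g(\chi^a)/\sqrt{|\F|}$ satisfy
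\begin{equation}\label{phase}
\sum_{0<|a|\le D}|g_a\hat f(a)-\hat h(a)|<\theta .
\end{equation}
It suffices to prescribe the phases for positive $a$, because $f$ and $h$ are real and $\chi(-1)=1$ gives $g_{-a}=\overline{g_a}$.

Let $P>2D$ be prime. Label the $P+1$ lines through the origin of $\F_P^2$ bijectively by the $(P+1)$-th roots of unity. For $v\ne0$, let $\zeta(v)$ be the label of the line through $v$, and let $\zeta^*(v)$ be the label of the line orthogonal to $v$. For $0<|a|\le D$, summing line by line gives
\[
\sum_{v\ne0}\zeta(v)^ae(v\cdot v'/P)=\begin{cases}P\,\zeta^*(v')^a,&v'\ne0,\\0,&v'=0.\end{cases}
\]

On the additive group $\Gamma=\F\times\F_P^2$, define
\[
\varphi(x,v)=\sum_a\hat f(a)\big(\chi(x)\zeta(v)\big)^a\quad\text{if $x\ne0$ and $v\ne0$},
\]
and $\varphi=0$ elsewhere. Let $\bY$ be the matrix of convolution by $\varphi$. Its entries are values of $f$ or zero, so they lie in $[-p,1-p]$. It is normal, and its eigenvalues are indexed by $(x',v')\in\Gamma$. They vanish if $x'=0$ or $v'=0$, and otherwise they equal
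\[
\sqrt{|\Gamma|}\,\sum_ag_a\hat f(a)\big(\overline{\chi(x')}\,\zeta^*(v')\big)^a .
\]
By \eqref{phase} and $|h|\le\sigma(p)$, we get $\|\bY\|_2\le(\sigma(p)+\theta)\sqrt{|\Gamma|}$.

The function $\varphi$ has mean zero. Since $P>2D$, its mean square is $(1-|\F|^{-1})(1-P^{-2})\int f^2$. This exceeds $\sigma(p)^2-2\theta$ when $|\F|$ and $P$ are large. Therefore
\[
(\varphi+p)(1-p-\varphi)=\sigma(p)^2+(1-2p)\varphi-\varphi^2
\]
has mean at most $2\theta$. Lemma \ref{round} gives
\[
\rho_{|\Gamma|}(p)\le\big(\sigma(p)+\theta+C_0(2\theta)^{1/4}\big)\sqrt{|\Gamma|}.
\]
Keep $\F$ fixed. By the prime number theorem, for every large $n$ we can choose $P$ with $n\le|\Gamma|\le(1+\theta)n$. Since $\rho_n(p)$ is nondecreasing in $n$ and $\theta$ is arbitrary,
\begin{equation}\label{pointwise}
\limsup_{n\to\infty}\rho_n(p)/\sqrt n\le\sigma(p).
\end{equation}
This is trivially true for $p=0$ and $p=1$ as well.

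It remains to prove uniformity in $p$. Suppose that $(1-\theta)p\le p'\le p$ with $p>0$, and let $\bG$ attain $\rho_n(p)$. Apply Lemma \ref{round} at density $p'$ to $\bY=(p'/p)(\bG-p\bJ)$. This gives
\[
\rho_n(p')\le\rho_n(p)+C_0\theta^{1/4}\sqrt n .
\]
For $p'\le\theta$, the choice $\bY=\mathbf 0$ gives $\rho_n(p')\le C_0\theta^{1/4}\sqrt n$. Apply \eqref{pointwise} at the finitely many points $p=(1-\theta)^j\ge\theta$, $j\ge0$. Since $\sigma$ is uniformly continuous, taking $\theta$ small completes the proof.
\end{proof}

\end{document}
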